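# Covering a convex body by Poisson cylinders and the limits of concentration for their volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper tail of the volume covered by an isotropic Poisson cylinder model in a growing convex window $RW\subset\mathbb R^d$ is studied. The intensity and the convex base are fixed, and the axes have dimension $k\in\{1,\dots,d-1\}$. Known concentration inequalities give exponents of order at most $R^{d-k}$. It is shown that the probability of complete coverage has an exponent of order $R^{d-k}\log R$, and the order of the exponent is determined for all deviations from $R^{(d+k)/2}$ up to complete coverage. For planks of width $A$ the coverage probability is $\exp\{-(d-1+o(1))\operatorname{wd}(W)A^{-1}R\log R\}$, where $\operatorname{wd}(W)$ is the minimal width of $W$. This is a probabilistic form of Bang's plank theorem.

## 1 Introduction

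Poisson cylinder models are basic examples of random sets with long-range dependence. Let $Z\subset\mathbb R^d$ be the union of the cylinders, let $k$ be the dimension of their axes, and let $F_R=\ell_d(Z\cap RW)$ be the volume covered in a growing window. Normal approximation and Cramér-type estimates for $F_R$ are due to Heinrich and Spiess [12], and further second-order theory can be found in [6]. Concentration inequalities have been obtained in two ways. Baci, Betken, Gusakova and Thäle [2] used covariance identities. Gusakova, Sambale and Thäle [10, Proposition 5.3] used modified $\Phi$-Sobolev inequalities and obtained, for bases of volume at most $A$, a bound of the form
$$
\mathbb P(F_R\ge \mathbb E[F_R]+t)\le \exp\Big\{-\frac{t^2}{2\Sigma^2}\Big\},\qquad \Sigma^2:=A\operatorname{diam}(W)^k\,\ell_d(W)\,R^{d+k}.\tag{1.1}
$$
They show that $V^+\le\Sigma^2$ at every intensity, where $V^+$ is the sum of the squared losses of volume caused by deleting one cylinder. We have stated (1.1) with the constant that this estimate gives, for all $t\ge0$, through the inequality of Bachmann and Peccati [1, Corollary 3.3]. The largest possible deviation corresponds to the event $RW\subset Z$, and there the exponents in [2] and [10] are both of order $R^{d-k}$. Coverage was also studied by Broman and Mussini [8]. For $k=1$ and spherical bases, they showed that it becomes typical at an intensity of order $\log R$. We are not aware of earlier asymptotics for its probability at fixed intensity.

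In this paper we determine how far (1.1) can be improved. We consider isotropic models with fixed intensity, a fixed convex base of volume $A$, a convex window and $1\le k\le d-1$. Let $t\ge R^{(d+k)/2}$ be a deviation that leaves the fraction $e^{-\lambda}$ of the window vacant, where $\lambda=\infty$ is allowed. Corollary 6.4 shows that, up to constant factors and for large $R$,
$$
-\log\mathbb P(F_R\ge \mathbb E[F_R]+t)\asymp\frac{t^2}{R^{d+k}}\,\min\{\lambda\log(2+\lambda),\,\log R\}.\tag{1.2}
$$
In this range the exponent in (1.1) can thus be improved by a factor of order at most $\log R$, and this factor is attained.

Our main result, Theorem 5.1, relates the constant in front of $R^{d-k}\log R$ to a deterministic covering problem. For planks, that is, for $k=d-1$, it gives
$$
\lim_{R\to\infty}\frac{-\log\mathbb P(RW\subset Z)}{R\log R}=\frac{(d-1)\operatorname{wd}(W)}{A}\tag{1.3}
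$$
for every convex body $W$ and every intensity. Moreover, given coverage, the process typically contains a subfamily of almost the minimal size allowed by Bang's theorem [5] which covers almost all of the window. We also find the exact constant when $W$ is a ball, $k\le2$ and the base is a parallelepiped. In the remaining cases we only place it between two covering densities.

The two terms of the minimum in (1.2) come from the two constructions in Section 3. One can add many cylinders at random positions, or place a few with precision. The main work, done in Section 4, is to show that imprecise cylinders cannot replace precise ones in a complete covering. The plank theorem does not apply directly, since at the probability cost in (1.3) the process can afford far more planks than a covering needs. We use relative entropy to split the conditioned process into rigid and free cylinders. We then show that the rigid ones must cover almost everything on their own. The tail asymptotics follow in Section 5, and Section 6 contains the applications.

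Several ingredients have well-known origins. The martingale in Section 4.3 adapts the one used for Dvoretzky's covering problem [13]. Relative entropy under conditioning was used for large deviations by Kozma and Samotij [14]. Describing a structure through a small subset is the idea behind hypergraph containers [4, 16]. A competition similar to that in (1.2) occurs for subgraph counts [11].

## 2 Poisson cylinders and covering numbers

Fix $d\ge2$ and $k\in\{1,\dots,d-1\}$, and put
$$
m:=d-k,\qquad \alpha:=km,\qquad N:=R^m.
$$
Note that $\alpha$ is the dimension of the Grassmannian $G(d,k)$. We write $\ell_j$ for $j$-dimensional Lebesgue measure. Let $K\subset\mathbb R^m$ and $W\subset\mathbb R^d$ be compact convex sets with non-empty interior, and put $A:=\ell_m(K)$. For $\theta\in\mathrm{SO}(d)$ let $\Pi_\theta$ be the matrix formed by the first $m$ rows of $\theta^{-1}$. A **cylinder** is a set
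$$
Z(x,\theta):=\theta\big((x+K)\times\mathbb R^k\big)=\{y\in\mathbb R^d:\Pi_\theta y\in x+K\},\qquad x\in\mathbb R^m .
$$
Let $\eta$ be a Poisson process on $\mathbb R^m\times\mathrm{SO}(d)$ with intensity measure $\mu:=\gamma\,\ell_m\otimes\nu$, where $\gamma>0$ and $\nu$ is the Haar probability measure. The union $Z$ of the corresponding cylinders is the **isotropic Poisson cylinder model**. Translating $K$ does not change its law, so we assume that $0$ is an interior point of $K$.

Let $w$ be the uniform distribution on $RW$. The **vacant fraction** is $U_R:=1-w(Z)$, and $\mathbb E[U_R]=e^{-\gamma A}$. Almost surely only finitely many cylinders hit $RW$, so $U_R=0$ is equivalent to $RW\subset Z$.

Throughout, $R$ is large. The positive constants $c,C$ may depend on the model and on auxiliary parameters that have been fixed, but not on $R$, $\lambda$ or $t$.

Let $n(R,\delta)$ be the least number of cylinders whose union has $w$-measure at least $1-\delta$. We define the **covering densities**
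$$
\underline\tau:=\lim_{\delta\downarrow0}\liminf_{R\to\infty}\frac{n(R,\delta)}{R^m},\qquad \overline\tau:=\limsup_{R\to\infty}\frac{n(R,0)}{R^m}.
$$
A **weight** is a Borel function $g:W\to[0,1]$ whose average $\bar g$ over $W$ is positive. We put $g_R:=g(\cdot/R)$ and
$$
\Gamma(g):=\frac{A}{\ell_d(W)}\sup_E\int_{E\cap W}g\,\mathrm d\ell_k,\qquad \tau_*:=\sup_g\frac{\bar g}{\Gamma(g)},\qquad \tau^\perp:=\min_\theta\frac{\ell_m(\Pi_\theta W)}{A},
$$
where $E$ runs through all $k$-dimensional affine subspaces. By Fubini's theorem,
$$
\int_{Z(x,\theta)}g_R\,\mathrm dw\le\frac{\Gamma(g)}N.\tag{2.1}
$$

**Lemma 2.1** (Comparison of the constants). *If $\mathbb R^m$ has a lattice covering by translates of $K$ with density $\vartheta$, then $0<\tau_*\le\underline\tau\le\overline\tau\le\vartheta\tau^\perp$. In particular, all these constants are positive and finite.*

*Proof.* The weight $g=1$ shows that $\tau_*>0$. By (2.1) we have $\bar g-\delta\le n(R,\delta)\Gamma(g)/N$, whence $\tau_*\le\underline\tau$. The next inequality is trivial. For the last one, use the parallel cylinders over those lattice translates of $K$ which meet a smallest projection of $RW$. ∎

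To measure how close two cylinders are we use the map
$$
\phi(x,\theta):=\big(\Pi_\theta^\top x,\;R\,\Pi_\theta^\top\Pi_\theta\big)\in\mathbb R^{d+d^2}.
$$

**Lemma 2.2** (Overlaps). *Let $s\ge1$.*

1. *If $\|\phi(x,\theta)-\phi(x',\theta')\|_\infty\ge s$, then $w(Z(x,\theta)\cap Z(x',\theta'))\le C/(sN)$. The same holds with $2K$ in place of $K$.*
2. *The preimage under $\phi$ of a cube of side $s$ has $\mu$-measure at most $Cs^{m+\alpha}R^{-\alpha}$.*

*Proof.* 1. By (2.1) we may assume that $s$ exceeds a large constant. Write the two values of $\phi$ as $(z,RP)$ and $(z',RP')$. Then $P$ and $P'$ are orthogonal projections of rank $m$, and the cylinders lie in $\{|Py-z|\le C\}$ and $\{|P'y-z'|\le C\}$. If they meet inside $RW$, then $|z-z'|\le C+CR\|P-P'\|$, so $\|P-P'\|\ge cs/R$.

For an orthonormal basis $e_1,\dots,e_k$ of $\ker P$ we have
$$
\sum_j|P'e_j|^2=m-\operatorname{tr}(PP')=\tfrac12\operatorname{tr}\big((P-P')^2\big).
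$$
Hence some unit vector $e\in\ker P$ satisfies $|P'e|\ge cs/R$. Every line parallel to $e$ meets the second cylinder in a set of length at most $CR/s$. The part of the first cylinder inside $RW$ projects along $e$ onto a set of volume at most $CR^{k-1}$. So the intersection has volume at most $CR^k/s$ inside $RW$.

2. A ball of radius $r$ in $G(d,k)$ has invariant measure at most $Cr^\alpha$, so the admissible $\theta$ have measure at most $C(s/R)^\alpha$. For each of them the admissible $x$ have measure at most $Cs^m$. ∎

## 3 Lower bounds for the upper tail

**Proposition 3.1** (Precisely placed cylinders). *As $R\to\infty$,*
$$
-\log\mathbb P(RW\subset Z)\le(\alpha\overline\tau+o(1))\,N\log R .
$$

*Proof.* Fix $\varepsilon>0$ and put $n:=n((1+\varepsilon)R,0)$. By scaling, $RW$ is covered by $n$ thinner cylinders $Z_l=\theta_l((x_l+(1+\varepsilon)^{-1}K)\times\mathbb R^k)$. Let $O_l$ be the set of $(x,\theta)$ with $Z(x,\theta)\supset Z_l\cap RW$.

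Split $\Pi_\theta\theta_l=(\Theta_1\ \Theta_2)$ into an $m\times m$ block and an $m\times k$ block. A point of $Z_l\cap RW$ has the form $y=\theta_l(x_l+u,z)$ with $u\in(1+\varepsilon)^{-1}K$ and $|z|\le CR$, and
$$
\Pi_\theta y-x=(\Theta_1x_l-x)+\Theta_1u+\Theta_2z .
$$
This lies in $K$ if $\|\Theta_1-\mathrm{Id}\|\le c$, $\|\Theta_2\|\le c/R$ and $|x-\Theta_1x_l|\le c$, where $c=c(\varepsilon)$ is small. The map sending a rotation to its upper right $m\times k$ block is a submersion at the identity. Therefore the two conditions on $\theta$ define a set of Haar measure at least $c'R^{-\alpha}$, and $\mu(O_l)\ge c''R^{-\alpha}$.

Increasing events of a Poisson process are positively correlated [15, Theorem 20.4]. Consequently,
$$
\mathbb P(RW\subset Z)\ge\prod_{l=1}^n\mathbb P(\eta(O_l)\ge1)\ge(cR^{-\alpha})^n .
$$
Since $n\le((1+\varepsilon)^m\overline\tau+o(1))N$ and $\varepsilon$ was arbitrary, the claim follows. ∎

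**Proposition 3.2** (Additional cylinders). *As $R\to\infty$ and $\lambda\to\infty$,*
$$
-\log\mathbb P(U_R\le e^{-\lambda})\le(\tau^\perp+o(1))\,N\lambda\log\lambda .
$$

*Proof.* Fix $\varepsilon>0$ and a non-empty open set $O\subset\mathrm{SO}(d)$ on which $\ell_m(\Pi_\theta W)<(1+\varepsilon)A\tau^\perp$. Let $Y$ be the set of $(x,\theta)$ with $\theta\in O$ whose cylinder hits $RW$. Then
$$
1\le z:=\frac{\mu(Y)}{\gamma\nu(O)A}\le(1+2\varepsilon)\tau^\perp N .
$$
A cylinder drawn from the normalized restriction of $\mu$ to $Y$ covers any given point of $RW$ with probability $1/z$.

Put $n:=\lceil(\lambda+1)z\rceil$. Given $\eta(Y)=n$, the mean of $U_R$ is at most $e^{-\lambda-1}$, so $U_R\le e^{-\lambda}$ has conditional probability at least $1/2$. Finally,
$$
\mathbb P(\eta(Y)=n)\ge e^{-\mu(Y)}(\mu(Y)/n)^n\ge\exp\{-z(\lambda\log\lambda+C\lambda)\}.
$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

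## 4 Rigid and free cylinders

In this section $R\to\infty$ along a sequence. We are given numbers $\lambda=\lambda_R$ and events $\mathcal B=\mathcal B_R$ such that
$$
\lambda\to\infty,\qquad\lambda=o(\log R),\qquad\mathcal B\subset\{U_R\le e^{-\lambda}\},\qquad\mathbb P(\mathcal B)\ge e^{-CN\log R}.\tag{4.1}
$$
We fix $\beta\in(0,\alpha)$ and put
$$
\kappa:=\frac{\alpha-\beta}{2m+2\alpha+3}<\frac12,\qquad\sigma:=R^{-\kappa},\qquad L:=\lambda-\sqrt\lambda .
$$
Note that $e^L=R^{o(1)}$.

### 4.1 Discretization

All cylinders hitting $RW$ have parameters in a set $\{(x,\theta):|x|\le CR\}$ of $\mu$-measure at most $CN$. Choose an $R^{-3}$-net of this set with at most $R^C$ points, and round each parameter measurably to a nearest net point. With a net point $(x,\theta)$ we associate the **tube**
$$
T:=\{y\in RW:\Pi_\theta y\in x+(1+1/R)K\}.
$$
Let $\mathcal T$ be the set of all tubes, labelled by their net points. Rounding changes $\Pi_\theta y-x$ by at most $CR^{-2}$ for $y\in RW$. Hence, if $(x',\theta')$ is rounded to the net point of $T$, then
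$$
Z(x',\theta')\cap RW\subset T,\qquad w(T\setminus Z(x',\theta'))\le\frac C{RN}.\tag{4.2}
$$

Let $\xi\subset\mathcal T$ be the set of tubes obtained by rounding the points of $\eta$. Let $\mathcal A_0$ be the set of those values of $\xi$ which occur on $\mathcal B$ and satisfy $|\xi|\le N\log R$. The Poisson tail bound $\mathbb P(|\xi|>N\log R)\le(C/\log R)^{N\log R}$ and (4.1) give $\mathbb P(\xi\in\mathcal A_0)\ge\mathbb P(\mathcal B)/2$.

We locate each tube at the $\phi$-value of its net point, and partition $\mathbb R^{d+d^2}$ by a grid of cubes of side $R^{2\kappa}$. Let $\mathcal T_0$ consist of the tubes within distance $R^\kappa$ of a grid hyperplane. The other tubes are grouped by cube into **cells** $\mathcal T_1,\dots,\mathcal T_I$, where $I\le R^C$. Put $\xi_i:=\xi\cap\mathcal T_i$ and
$$
\mathcal A:=\{\xi\in\mathcal A_0:|\xi_0|\le N/\log R\}.
$$
If the grid is shifted uniformly at random, a given tube falls into $\mathcal T_0$ with probability at most $C\sigma$. By Markov's inequality and Fubini's theorem we can therefore fix a shift for which $\mathbb P(\xi\in\mathcal A)\ge\mathbb P(\xi\in\mathcal A_0)/2$. Thus
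$$
H:=-\log\mathbb P(\xi\in\mathcal A)\le-\log\mathbb P(\mathcal B)+\log4\le CN\log R.\tag{4.3}
$$

By (2.1) and Lemma 2.2, every $T\in\mathcal T$ satisfies
$$
w(T)\le\frac CN,\qquad w(T\cap T')\le\frac{C\sigma}N\quad\text{if $T'\notin\mathcal T_0$ and $T,T'$ lie in different cubes.}\tag{4.4}
$$
Under $\mathbb P$ the sets $\xi_0,\dots,\xi_I$ are independent. For $i\ge1$ let $\mu_i$ be the $\mu$-measure of the parameters rounded into $\mathcal T_i$. Lemma 2.2 gives $\mu_i\le CR^{2\kappa(m+\alpha)-\alpha}=CR^{-\beta}\sigma^3$, so that
$$
\mathbb P(|\xi_i|=j)\le\mu_i^j,\qquad\mu_i\le e^{-1}R^{-\beta}\sigma^2,\qquad\sum_{i\ge1}\mu_i\le CN.\tag{4.5}
$$

### 4.2 Entropy estimates

Let $\mathbb Q$ be the law of $\xi$ conditioned on $\xi\in\mathcal A$, and let $\mathbf E$ denote expectation under $\mathbb Q$. We keep this notation when random samples of $\xi$ are added to this finite probability space. Let $\mathcal F_i$ be generated by $\xi_0,\dots,\xi_i$, and for $i,j\ge1$ put
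$$
a_{ij}:=\mathbb Q(|\xi_i|=j\mid\mathcal F_{i-1}).
$$
The pair $(i,j)$ is called **rigid** if $a_{ij}>\sigma^{2j}$ or $j>\log R$. Let $S\subset\mathcal T$ be the union of those $\xi_i$ for which $(i,|\xi_i|)$ is rigid.

Next, fix $q\in[0,1)$ and form $S'$ by keeping each element of $S$ independently with probability $q$. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $S'$, and put
$$
b_{ij}:=\mathbb Q(|\xi_i|=j\mid\mathcal G_{i-1}).
$$
A pair which is not rigid is called **exceptional** if $b_{ij}>\sigma^j$, and **free** otherwise. We define $S^{\rm ex}$ and $S^{\rm fr}$ from these pairs in the same way as $S$. Then $\xi$ is the disjoint union of $\xi_0$, $S$, $S^{\rm ex}$ and $S^{\rm fr}$, and $S$ does not depend on $q$. The type of $(i,j)$ is $\mathcal G_{i-1}$-measurable, and therefore
$$
\rho_i:=\mathbb Q\big((i,|\xi_i|)\text{ is free}\mid\mathcal G_{i-1}\big)\le\sum_{j\ge1}\sigma^j\le2\sigma.\tag{4.6}
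$$

We recall some facts on relative entropy, see [9, Chapter 2]. For distributions on a finite set,
$$
\mathsf D(Q\|P)=\sum_\zeta\psi(Q(\zeta),P(\zeta)),\qquad\psi(a,p):=a\log(a/p)-a+p .
$$
This quantity does not increase when both distributions are mapped by the same function. Elementary calculus gives
$$
\psi(a,p)\ge(\sqrt a-\sqrt p)^2,\qquad\psi(a,p)\ge as-pe^s\quad(s\in\mathbb R).\tag{4.7}
$$
If $Y$ is a random subset of $\mathcal T$ and $(\mathcal H_i)$ is either $(\mathcal F_i)$ or $(\mathcal G_i)$, then
$$
\sum_{i\ge1}\mathbf E\,\mathsf D\big(\mathbb Q(\xi_i\in\cdot\mid\mathcal H_{i-1},Y)\,\big\|\,\mathbb Q(\xi_i\in\cdot\mid\mathcal H_{i-1})\big)\le1+C\,\mathbf E|Y|\log R.\tag{4.8}
$$
Indeed, in terms of Shannon entropy the $i$-th summand is $\mathsf H(Y\mid\mathcal H_{i-1})-\mathsf H(Y\mid\mathcal H_i)$, so the sum is at most $\mathsf H(Y)$. Comparison with the distribution proportional to $|\mathcal T|^{-|Y|}$, whose normalizing constant is at most $e$, gives $\mathsf H(Y)\le1+\mathbf E|Y|\log|\mathcal T|$.

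**Lemma 4.1** (Cost of the cylinders). *With $C$ independent of $q$,*
$$
\beta\log R\;\mathbf E|S|+\log L\;\mathbf E|S^{\rm fr}|\le H+CLN,\tag{4.9}
$$
$$
\mathbf E|S^{\rm ex}|\le C(1+q\,\mathbf E|S|).\tag{4.10}
$$

*Proof.* The relative entropy of $\mathbb Q$ with respect to the unconditioned law equals $H$. By the chain rule and independence,
$$
H\ge\mathbf E\sum_{i,j\ge1}\psi\big(a_{ij},\mathbb P(|\xi_i|=j)\big).
$$
For a rigid pair we use (4.7) with $s=j(\beta\log R+1)$. By (4.5) the summand is at least
$$
ja_{ij}\,\beta\log R+a_{ij}-\sigma^{2j}.
$$
Here $a_{ij}-\sigma^{2j}$ can be negative only if $j>\log R$, and $\sum_i\sum_{j>\log R}\sigma^{2j}\le1$.

For all other pairs we take $s=j\log L$. The summand is then at least $ja_{ij}\log L-(L\mu_i)^j$, and $\sum_{i,j}(L\mu_i)^j\le CLN$.

Rigidity of $(i,j)$ is $\mathcal F_{i-1}$-measurable. Hence the expected sum of $ja_{ij}$ over the rigid pairs is $\mathbf E|S|$, and over the other pairs it is $\mathbf E|S^{\rm ex}|+\mathbf E|S^{\rm fr}|$. This proves (4.9).

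For an exceptional pair we have $b_{ij}/a_{ij}\ge\sigma^{-j}$, so $\psi(b_{ij},a_{ij})\ge\frac\kappa2\,jb_{ij}\log R$. Summing and applying (4.8) to $Y=S'$ and $(\mathcal F_i)$ gives (4.10). ∎

### 4.3 A martingale for the free cylinders

Let $X_i\subset RW$ be the union of the tubes in $S^{\rm fr}\cap\mathcal T_i$. There are at most $\log R$ such tubes. For $y\in RW$ put
$$
p_i(y):=\mathbb Q(y\in X_i\mid\mathcal G_{i-1})\le2\sigma,\qquad\Lambda_i:=p_1+\dots+p_i .
$$
We define $M_0:=1$ and
$$
h_i:=\frac{M_{i-1}}{1-p_i}\,\mathbf 1\{\Lambda_i\le L\},\qquad M_i:=M_{i-1}+h_i\,(p_i-\mathbf 1_{X_i}),\qquad M:=M_I.\tag{4.11}
$$
For every $y$ this is a martingale with respect to $(\mathcal G_i)$. As long as $\Lambda_i\le L$ we have $M_i=M_{i-1}(1-\mathbf 1_{X_i})/(1-p_i)$, and afterwards $M_i$ is constant. It follows that
$$
0\le M_i,\,h_i\le e^{L/(1-2\sigma)}\le2e^L,\qquad\sum_ih_ip_i\le2Le^L.\tag{4.12}
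$$
Finally, let $v(y):=\sum_{T\in S}\mathbf 1_T(y)$ be the number of rigid tubes containing $y$.

**Lemma 4.2** (Mass of the martingale). *For every fixed weight $g$,*
$$
\mathbf E\int_{\{v>0\}}g_RM\,\mathrm dw\le\frac{\Gamma(g)+o(1)}N\,\mathbf E|S|+o(1),\tag{4.13}
$$
$$
\mathbf E\int_{\{v=0\}}g_RM\,\mathrm dw\le\frac{\Gamma(g)+o(1)}N\Big(\mathbf E|S^{\rm ex}|+\frac{\mathbf E|S^{\rm fr}|}L\Big)+o(1).\tag{4.14}
$$

*Proof.* We first show that no tube collects much more than its initial mass. Fix $T\in\mathcal T$ and put $Y_l:=N\int_{T\cap X_l}g_Rh_l\,\mathrm dw\ge0$. By (4.11),
$$
N\int_Tg_R(M_i-1)\,\mathrm dw=\sum_{l\le i}\big(\mathbf E[Y_l\mid\mathcal G_{l-1}]-Y_l\big).\tag{4.15}
$$
From (4.4) and (4.12) we get $\sum_l\mathbf E[Y_l\mid\mathcal G_{l-1}]\le R^{o(1)}$, and also $Y_l\le R^{o(1)}\sigma$ unless $\mathcal T_l$ lies in the cube of $T$. For this one cell we have $Y_l\le R^{o(1)}$, and $Y_l\ne0$ has conditional probability at most $2\sigma$ by (4.6). Altogether
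$$
\sum_l\mathbf E[Y_l^2\mid\mathcal G_{l-1}]\le b
$$
for a deterministic $b=R^{o(1)}\sigma$.

Since $Y_l\ge0$, for $s\ge0$ we have
$$
\mathbf E[e^{-sY_l}\mid\mathcal G_{l-1}]\le\exp\Big\{-s\,\mathbf E[Y_l\mid\mathcal G_{l-1}]+\frac{s^2}2\,\mathbf E[Y_l^2\mid\mathcal G_{l-1}]\Big\}.
$$
By the exponential Markov inequality, (4.15) exceeds $\sigma^{1/4}$ with probability at most $\exp\{-\sigma^{1/2}/(2b)\}\le\exp\{-R^{\kappa/4}\}$. There are at most $R^C$ pairs $(T,i)$. Together with (2.1), applied to the base $(1+1/R)K$, this shows that
$$
\Gamma^*:=\max_{T,i}N\int_Tg_RM_i\,\mathrm dw\le(1+1/R)^m\,\Gamma(g)+\sigma^{1/4}
$$
outside an event whose probability decays faster than any power of $R$. On that event we still have $\Gamma^*\le Ce^L$. Hence every random variable $0\le J\le N\log R$ satisfies
$$
\mathbf E[\Gamma^*J]\le(\Gamma(g)+o(1))\,\mathbf E J+o(1).\tag{4.16}
$$
The choice $J=|S|$ proves (4.13).

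For (4.14), consider a point $y$ with $v(y)=0$ and $M(y)>0$. If $\Lambda_I(y)\le L$, then $y$ lies in none of the sets $X_i$. So $y$ belongs to one of the following three sets.

1. *The set not covered by $\xi$.* By (4.1) and (4.2) it has $w$-measure at most $e^{-\lambda}$. It contributes at most $2e^{L-\lambda}=o(1)$.
2. *The union of the tubes in $\xi_0\cup S^{\rm ex}$.* It contributes at most $\mathbf E[\Gamma^*(|\xi_0|+|S^{\rm ex}|)]/N$, and $|\xi_0|\le N/\log R$.
3. *The set $\{\Lambda_I>L\}$.* Since $p_i$ is $\mathcal G_{i-1}$-measurable, it contributes at most
$$
\frac1L\sum_i\mathbf E\int g_RMp_i\,\mathrm dw=\frac1L\sum_i\mathbf E\int g_RM_{i-1}p_i\,\mathrm dw=\frac1L\sum_i\mathbf E\int_{X_i}g_RM_{i-1}\,\mathrm dw\le\frac{\mathbf E[\Gamma^*|S^{\rm fr}|]}{LN}.
$$

Now (4.14) follows from (4.16). ∎

### 4.4 Decoupling of rigid and free cylinders

The rigid tubes may depend on the free ones in an arbitrary way. The next result shows that, nevertheless, they cannot be aimed at the gaps left by the free tubes.

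**Proposition 4.3** (Decoupling). *For every fixed $q\in(0,1)$,*
$$
\mathbf E\int_{\{v=0\}}(M-1)\,\mathrm dw\longrightarrow0 .
$$

*Proof.* Let $G$ be the part of $RW$ not covered by $S'$. This set is $\mathcal G_0$-measurable and contains $\{v=0\}$. It suppresses points of high multiplicity, because
$$
\mathbb Q(y\in G\mid\xi)=(1-q)^{v(y)}.\tag{4.17}
$$
We shall prove that for every fixed integer $r\ge0$,
$$
D_r:=\mathbf E\int_G\binom vr(M-1)\,\mathrm dw\longrightarrow0,\tag{4.18}
$$
and then conclude by the method of moments. The martingale property gives $D_0=0$, so let $r\ge1$.

*Step 1: a sparse sample.* Put $\Delta:=\sigma^{1/r}$. Given $(\xi,S')$, form $S''$ by keeping each element of $S$ independently with probability $\Delta$. Let $v''(y)$ be the number of tubes of $S''$ containing $y$, and put
$$
f:=\mathbf 1_G\,\Delta^{-r}\binom{v''}r .
$$
Then $\mathbf E[f\mid\xi,S']=\mathbf 1_G\binom vr$, while $M$ is a function of $(\xi,S')$. Therefore
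$$
D_r=\mathbf E\int f\,(M-1)\,\mathrm dw=\sum_i\mathbf E\int fh_i\,(p_i-\mathbf 1_{X_i})\,\mathrm dw .
$$

For $\zeta\subset\mathcal T_i$ let $Y_i(\zeta)$ be the $w$-integral of $fh_i$ over the union of the tubes in $\zeta$ if $(i,|\zeta|)$ is free, and let $Y_i(\zeta):=0$ otherwise. The function $Y_i(\cdot)$ is determined by $\mathcal G_{i-1}$ and $S''$. Let $Q_i'$ be the conditional law of $\xi_i$ given $\mathcal G_{i-1}$, and let $Q_i''$ be its conditional law given $\mathcal G_{i-1}$ and $S''$. Then
$$
D_r=\mathbf E\sum_{i,\zeta}Y_i(\zeta)\big(Q_i'(\zeta)-Q_i''(\zeta)\big).
$$
The Cauchy–Schwarz inequality gives $D_r^2\le2E_1E_2$, where
$$
E_1:=\mathbf E\sum_{i,\zeta}\Big(\sqrt{Q_i'(\zeta)}-\sqrt{Q_i''(\zeta)}\Big)^2,\qquad E_2:=\mathbf E\sum_i\Big(Y_i(\xi_i)^2+\sum_\zeta Y_i(\zeta)^2Q_i'(\zeta)\Big).
$$
By (4.7), and by (4.8) applied to $Y=S''$ and $(\mathcal G_i)$,
$$
E_1\le1+C\Delta N\log^2R\le R^{o(1)}\Delta N.\tag{4.19}
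$$

*Step 2: the second moments.* Let $J$ and $J'$ be $r$-element subsets of $S$. Given $(\xi,S')$, both are contained in $S''$ with probability $\Delta^{2r-|J\cap J'|}$. As $\Delta^{-r}=\sigma^{-1}$, this yields
$$
\mathbf E[f(y)f(z)\mid\xi,S']\le\mathbf 1_G(y)\mathbf 1_G(z)\,v(y)^rv(z)^r\Big(1+\sigma^{-1}\sum_{T'\in S}\mathbf 1_{T'}(y)\mathbf 1_{T'}(z)\Big).
$$
We integrate this over $T\times T$ for a tube $T\in\mathcal T_i$. Put $V:=\log^2R$ and $\mathcal E:=w(G\cap\{v>V\})$. The pairs with $v(y)>V$ or $v(z)>V$ contribute at most $R^C\mathcal E$, since $v\le N\log R$. For the other pairs we use
$$
\sum_{T'\in S}w\big(T\cap T'\cap\{v\le V\}\big)\le Vw(T).
$$
Their contribution is thus at most
$$
V^{2r}\Big(w(T)^2+\sigma^{-1}V\,w(T)\max_{T'\in S}w(T\cap T')\Big).
$$
By (4.4) the maximum is at most $C/N$, and it is at most $C\sigma/N$ if $S\cap\mathcal T_i=\varnothing$. Since $h_i\le2e^L$, and since $|\zeta|\le\log R$ whenever $(i,|\zeta|)$ is free, we obtain
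$$
\mathbf E[Y_i(\zeta)^2\mid\xi,S']\le\mathbf 1\{(i,|\zeta|)\text{ is free}\}\,\frac{R^{o(1)}}{N^2}\Big(1+\frac{\mathbf 1\{S\cap\mathcal T_i\ne\varnothing\}}\sigma\Big)+R^C\mathcal E .
$$

Both $\xi_i$ and $Q_i'$ are functions of $(\xi,S')$, so this bound can be inserted into $E_2$. If $(i,|\xi_i|)$ is free, then $S\cap\mathcal T_i=\varnothing$. The sets $\zeta$ for which $(i,|\zeta|)$ is free have total $Q_i'$-mass $\rho_i\le2\sigma$, and $\sum_i\mathbf E\rho_i\le\mathbf E|S^{\rm fr}|$. Finally, $\mathbf E\mathcal E\le(1-q)^V$ by (4.17). Hence
$$
E_2\le\frac{R^{o(1)}}{N^2}\big(2\,\mathbf E|S^{\rm fr}|+2\,\mathbf E|S|\big)+R^C(1-q)^V\le\frac{R^{o(1)}}N .
$$
Together with (4.19) this gives $D_r^2\le R^{o(1)}\Delta\to0$, which proves (4.18).

*Step 3: the method of moments.* Define two measures on the non-negative integers by
$$
\pi_R(j):=\mathbf E\,w(G\cap\{v=j\}),\qquad\widetilde\pi_R(j):=\mathbf E\int_{G\cap\{v=j\}}M\,\mathrm dw .
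$$
By (4.17) we have $\pi_R(j)\le(1-q)^j$. Thus each moment of $\pi_R$ is bounded in $R$, and by (4.18) the same is true for $\widetilde\pi_R$.

Every subsequence has a further subsequence along which both measures converge pointwise, say to $\pi$ and $\widetilde\pi$. By uniform integrability and (4.18), the limits have the same binomial moments. Expanding $(1+s)^j$ and using Tonelli's theorem, we find
$$
\sum_j\widetilde\pi(j)(1+s)^j=\sum_j\pi(j)(1+s)^j<\infty,\qquad0\le s\le q .
$$
The identity theorem for power series gives $\widetilde\pi=\pi$. Hence $\widetilde\pi_R(0)-\pi_R(0)\to0$, as claimed. ∎

## 5 Asymptotics of the upper tail

**Theorem 5.1** (Coverage probability). *Consider the model of Section 2. Let $\lambda=\lambda_R\in(1,\infty]$ satisfy $\lambda\log\lambda/\log R\to\infty$, where $\lambda=\infty$ corresponds to the event $RW\subset Z$. Then*
$$
\alpha\underline\tau-o(1)\le\frac{-\log\mathbb P(U_R\le e^{-\lambda})}{R^m\log R}\le\alpha\overline\tau+o(1),\qquad R\to\infty.\tag{5.1}
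$$
*Moreover, let $\delta>0$. Conditionally on $U_R\le e^{-\lambda}$, with probability tending to one, $\eta$ contains a subfamily of at most $(\overline\tau+\delta)R^m$ cylinders which covers at least the fraction $1-\delta$ of $RW$.*

*Proof.* The upper bound in (5.1) follows from Proposition 3.1. For $s,\delta>0$ let $\mathcal B(s,\delta)$ be the event that $U_R\le e^{-\lambda}$ and that every subfamily of at most $sN$ cylinders of $\eta$ leaves more than the fraction $\delta$ of $RW$ uncovered. We claim that
$$
\liminf_{R\to\infty}\frac{-\log\mathbb P(\mathcal B(s,\delta))}{N\log R}\ge\alpha s.\tag{5.2}
$$
This implies both remaining assertions. If $s<\underline\tau$ and $\delta$ is small, the condition on subfamilies holds automatically for large $R$, and the lower bound in (5.1) follows. If $s=\overline\tau+\delta$, then (5.2) and Proposition 3.1 show that $\mathbb P(\mathcal B(s,\delta))=o(\mathbb P(U_R\le e^{-\lambda}))$.

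To prove (5.2) we may replace $\lambda$ by $\min\{\lambda,\log R/\sqrt{\log\log R}\}$, which enlarges the event and preserves the hypothesis. We may also assume that the limit inferior is finite, and pass to a sequence attaining it. Then (4.1) holds for $\mathcal B=\mathcal B(s,\delta)$.

Fix $\beta\in(0,\alpha)$ and $q\in(0,1)$. By (4.3) and Lemma 4.1,
$$
\mathbf E|S|\le CN,\qquad\frac{\mathbf E|S^{\rm fr}|}{LN}\le\frac{C\log R}{L\log L}\to0,\qquad\mathbf E|S^{\rm ex}|\le C(1+qN),
$$
with $C$ independent of $q$. Proposition 4.3 and (4.14) with $g=1$ now give
$$
\limsup\,\mathbf E\,w(\{v=0\})=\limsup\,\mathbf E\int_{\{v=0\}}M\,\mathrm dw\le Cq .
$$
The left-hand side does not depend on $q$, so it is zero.

On the other hand, by (4.2) and the definition of $\mathcal A$, any subfamily of at most $sN$ tubes of a configuration in $\mathcal A$ leaves at least the fraction $\delta-Cs/R\ge\delta/2$ uncovered. Hence $\mathbb Q(|S|\le sN)\to0$, and (4.9) yields
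$$
H\ge\beta\log R\;\mathbf E|S|-CLN\ge(\beta s-o(1))N\log R .
$$
In view of (4.3), letting $\beta\uparrow\alpha$ proves (5.2). ∎

The next result describes the passage from the order $R^m$ to the order $R^m\log R$.

**Theorem 5.2** (Small vacant fractions). *Consider the model of Section 2. Let $R\to\infty$ and $\lambda\to\infty$ in an arbitrary way, with $\lambda=\infty$ allowed. Then*
$$
(\tau_*-o(1))\min\{\lambda\log\lambda,\,\alpha\log R\}\le\frac{-\log\mathbb P(U_R\le e^{-\lambda})}{R^m}\le(1+o(1))\min\{\tau^\perp\lambda\log\lambda,\,\overline\tau\alpha\log R\}.
$$

*Proof.* The upper bound combines Propositions 3.1 and 3.2. For the lower bound we may decrease $\lambda$ so that $\lambda\log\lambda\le\alpha\log R$, without changing the minimum on the left. By Proposition 3.1, condition (4.1) then holds for $\mathcal B=\{U_R\le e^{-\lambda}\}$.

Fix $\beta\in(0,\alpha)$ and a weight $g$. We take $q=0$, so that $S^{\rm ex}=\varnothing$. Since $\mathbf E\int g_RM\,\mathrm dw=\bar g$, adding (4.13) and (4.14) gives
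$$
\mathbf E|S|+\frac{\mathbf E|S^{\rm fr}|}L\ge\Big(\frac{\bar g}{\Gamma(g)}-o(1)\Big)N .
$$
As $L\log L\le\alpha\log R$, it follows from (4.9) that
$$
H\ge\frac\beta\alpha\,L\log L\,\Big(\mathbf E|S|+\frac{\mathbf E|S^{\rm fr}|}L\Big)-CLN\ge\Big(\frac\beta\alpha\,\frac{\bar g}{\Gamma(g)}-o(1)\Big)N\lambda\log\lambda .
$$
It remains to use (4.3), let $\beta\uparrow\alpha$ and optimize over $g$. ∎

## 6 Applications

### 6.1 Poisson planks

For $k=d-1$ the cylinders are **planks** of width $A$, and $\tau^\perp=\operatorname{wd}(W)/A$. Bang's theorem states that planks covering $W$ have total width at least $\operatorname{wd}(W)$. We need a version for partial coverings. It comes from Bang's own argument [5], see also [17], and we claim no novelty for it. For recent work on optimal partial coverings we refer to Bakaev and Polyanskii [3].

**Lemma 6.1** (Partial coverings). *Finitely many planks of total width $s\operatorname{wd}(W)$, where $s<1$, leave at least the fraction $(1-s)^d$ of $W$ uncovered.*

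*Proof.* Write the planks as $\{y:|\langle y,u_l\rangle-b_l|\le|u_l|^2\}$, so that their widths are $2|u_l|$. The body $W-W$ contains the centred ball of radius $\operatorname{wd}(W)$. Hence a translate of $(2|u_l|/\operatorname{wd}(W))W$ contains the segment $[-u_l,u_l]$. By convexity, some translate $W'$ of $(1-s)W$ satisfies $W'+\sum_l[-u_l,u_l]\subset W$.

For a vector of signs $e$ put $u_e:=\sum_le_lu_l$. For $z\in W'$ let $e(z)$ be the first maximizer, in a fixed order, of
$$
\tfrac12|z+u_e|^2-\sum_le_lb_l,
$$
and put $y(z):=z+u_{e(z)}\in W$. Reversing the $l$-th sign shows that $e_l(z)(\langle y(z),u_l\rangle-b_l)\ge|u_l|^2$. So $y(z)$ lies in the interior of no plank.

Comparing the maximizers for $z$ and $z'$ gives $\langle z-z',u_{e(z)}-u_{e(z')}\rangle\ge0$, and therefore $\langle z-z',y(z)-y(z')\rangle\ge|z-z'|^2$. Thus $y$ is injective. It is a translation on each of finitely many Borel sets, so its image has volume $\ell_d(W')$. ∎

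**Corollary 6.2** (A plank theorem for Poisson planks). *Let $d\ge2$ and let $Z$ be the union of an isotropic Poisson process of planks of width $A$, with any fixed intensity. Then (1.3) holds for every convex body $W$. Moreover, let $\delta>0$. Conditionally on $RW\subset Z$, with probability tending to one, a subfamily of at most $(\operatorname{wd}(W)/A+\delta)R$ planks covers at least the fraction $1-\delta$ of $RW$.*

*Proof.* Lemma 6.1 gives $n(R,\delta)\ge(1-\delta^{1/d})R\operatorname{wd}(W)/A$. Together with Lemma 2.1 for $\vartheta=1$, this shows that $\underline\tau=\overline\tau=\operatorname{wd}(W)/A$. Now apply Theorem 5.1 with $\alpha=d-1$. ∎

### 6.2 Spherical windows

For the unit ball $B^d$ and $k\le2$, optimal weights come from Archimedes' hat-box theorem. This device is classical for planks [17] and was applied to cylinders by Bezdek and Litvak [7].

**Corollary 6.3** (Sharp transition). *Let $W=B^d$ and $k\in\{1,2\}$ with $k<d$, and let $K$ be a parallelepiped. Then, as $R\to\infty$ and $\lambda\to\infty$, with $\lambda=\infty$ allowed,*
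$$
-\log\mathbb P(U_R\le e^{-\lambda})=(1+o(1))\,\frac{\ell_m(B^m)}A\,R^m\min\{\lambda\log\lambda,\;km\log R\}.
$$

*Proof.* Let $0<a<k/2$. Since $a<1$, the constant $c_a:=\int_{B^k}(1-|z|^2)^{-a}\,\mathrm dz$ is finite. The integral of $(1-|y|^2)^{-a}$ over the section of $B^d$ by a $k$-flat at distance $r<1$ from the origin equals $c_a(1-r^2)^{k/2-a}\le c_a$. Using the weights $\min\{1,\varepsilon(1-|y|^2)^{-a}\}$ and letting $\varepsilon\downarrow0$, we get
$$
\tau_*\ge\frac1A\int_{B^m}(1-|x|^2)^{k/2-a}\,\mathrm dx .
$$
Letting $a\uparrow k/2$ gives $\tau_*\ge\ell_m(B^m)/A=\tau^\perp$. By Lemma 2.1 with $\vartheta=1$ all four constants coincide, and Theorem 5.2 applies. ∎

For example, isotropic Poisson cylinders in $\mathbb R^3$ whose base is a unit square cover a ball of radius $R$ with probability $\exp\{-(2\pi+o(1))R^2\log R\}$.

The bound $\tau_*\ge\tau^\perp$ in the last proof holds for any base. For a circular base of radius $\varrho$ in $\mathbb R^3$, Theorem 5.1 and the hexagonal covering of density $2\pi/\sqrt{27}$ therefore place the constant between $2/\varrho^2$ and $2.42/\varrho^2$. We do not know whether $\underline\tau=\overline\tau$ in this case, or in general.

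### 6.3 Comparison with the concentration inequality

We finally return to (1.1).

**Corollary 6.4** (Order of the upper tail). *Consider the model of Section 2. For $R^{(d+k)/2}\le t\le\ell_d(RW)-\mathbb E[F_R]$ define $\lambda\in(\gamma A,\infty]$ by $\mathbb E[F_R]+t=(1-e^{-\lambda})\ell_d(RW)$. Then (1.2) holds for all sufficiently large $R$ and all such $t$, with constants depending only on $d,k,K,W$ and $\gamma$.*

*Proof.* The event in question is $\{U_R\le e^{-\lambda}\}$. Choose $\lambda_0\ge\gamma A+1$ large. For $\lambda\ge\lambda_0$ we have $t^2/R^{d+k}\asymp R^m$, and the claim follows from Theorem 5.2 and Lemma 2.1.

For $\lambda<\lambda_0$ the minimum in (1.2) is of constant order, and one of the two inequalities is (1.1). For the other, let $\mathbb P'$ denote the model with intensity $(1+\varepsilon)\gamma$, where $\varepsilon$ is chosen so that the mean of $F_R$ becomes $\mathbb E[F_R]+t+2\Sigma$. Since $\lambda<\lambda_0$ and $\Sigma=o(R^d)$, this is possible with $\varepsilon\le C(t+2\Sigma)/R^d\le Ct/R^d$.

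By the Poincaré inequality and the Mecke formula [15, Theorems 18.7 and 4.1], the variance of $F_R$ under $\mathbb P'$ is at most the mean of $V^+$, and hence at most $\Sigma^2$. Chebyshev's inequality gives $\mathbb P'(F_R\ge\mathbb E[F_R]+t)\ge3/4$.

Restricted to the cylinders hitting $RW$, the density of $\mathbb P'$ with respect to $\mathbb P$ has second moment at most $e^{C\varepsilon^2N}$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(F_R\ge\mathbb E[F_R]+t)\ge\tfrac9{16}\,e^{-C\varepsilon^2N}\ge e^{-Ct^2/R^{d+k}},
$$
where the last step uses $t^2\ge R^{d+k}$. ∎

For these models and deviations, the inequality of [10] thus has an exponent of the correct order exactly when the vacant fraction stays bounded away from zero. The full improvement by a factor of order $\log R$ is reached once the vacant fraction falls below $R^{-c/\log\log R}$, for any fixed $c>0$.
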